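# The worst-case loss of Kalman-belief feedback in reach-avoid control of linear stochastic systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study reach-avoid control of linear systems with nondegenerate Gaussian process and measurement noise. Filter-based synthesis methods return controllers that depend only on the current Kalman belief and the time. We determine the worst-case cost of this restriction for long horizons and satisfaction probabilities close to one. If some output-feedback controller satisfies a property of horizon $N$ with probability at least $1-e^{-\sqrt N}$, then some belief controller satisfies it with probability at least $e^{-\sqrt N}$. This exponent is optimal, including its leading constant. For every large $N$ and every $\delta>0$, we construct a four-dimensional instance on which feedback from the last two beliefs succeeds with probability at least $1-\delta$. On the same instance, every controller that uses only the current belief succeeds with probability at most $\exp(-\sqrt N+O(N^{1/3}\ln N))$. For controllers that read the last $d$ beliefs, the same bounds hold with $\lceil N/d\rceil$ in place of $N$, and $d+1$ beliefs solve the hard instance. The instances are fully actuated, but they have very many obstacles, a complicated input polytope, and one poorly measured coordinate.

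**Index terms.** Linear stochastic systems, reach-avoid control, Kalman filtering, partial observability, fundamental limits.

## I. Introduction

A controller for a safety-critical system rarely knows the state of that system. For linear dynamics with Gaussian noise, the usual remedy is to run a Kalman filter and to choose the input from the resulting *belief*. Nothing is lost in this way if the objective is a sum of stage costs. A *reach-avoid property*, which asks the state to enter a goal set before it enters a critical set, is not of this form. Only those trajectories matter that have neither succeeded nor failed so far, and the belief does not say which ones these are.

Badings, Poonawala, Stoelinga, and Jansen [1] synthesize controllers for such properties by abstracting the belief dynamics into an interval Markov decision process (MDP). Their algorithm is sound but incomplete. When it fails, they suggest a finer partition or a higher confidence level. Any such improvement still returns a function of the current belief and the time [1, Def. 2]. This leads to the following problem:

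> Suppose that some output-feedback controller satisfies a reach-avoid property with high probability. Which satisfaction probability can be guaranteed with a controller that reads only the current belief, or only the last $d$ beliefs?

### Our bounds

Let $N$ be the horizon and let $n=\lceil N/d\rceil$. Suppose that output feedback achieves probability $1-e^{-\ell}$, where $\ell\ge1$. Define

$$
\Lambda(n,\ell)=\min_{0<t\le \ell}\Big(\frac t2+\frac n{2t}\Big)=
\begin{cases}\dfrac\ell2+\dfrac n{2\ell}&\text{if }\ell\le\sqrt n,\\[1ex] \sqrt n&\text{otherwise.}\end{cases}
\tag{1}
$$

Over all systems with nondegenerate noise, we prove that the answer lies between

$$
e^{-\Lambda(n,\ell)}\qquad\text{and}\qquad e^{-(1-o(1))\Lambda(n,\ell+1)},
$$

where $o(1)\to0$ as $n\to\infty$, uniformly in $\ell$. In particular, the answer for the controllers of [1] is $e^{-(1+o(1))\sqrt N}$ whenever $\ell\ge\sqrt N$. The upper bound limits the true satisfaction probability, so it applies to every abstraction and every sound certificate for these controllers. It persists if the controller has $b$ additional bits of memory, provided that $b$ is fixed before the instance is chosen. The proof has three steps.

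*Step 1 – Restarting.* Every $d$ steps, we restart a good output-feedback controller from a fictitious history that matches the current belief. This replaces the closed loop by a Markov chain with the same consecutive marginals. We bound the resulting loss by an inequality for arbitrary stochastic processes (Theorem 1).

*Step 2 – An extremal process.* We construct a process on a finite probability space for which that inequality is nearly tight (Lemma 3). Trajectories that have already reached the goal may enter the critical set without harm. The Markov chain repeatedly confuses them with trajectories that have not yet finished.

*Step 3 – Realization.* We embed this process in a linear system on which *no* controller with $d$ beliefs does noticeably better than the Markov chain (Theorem 2). This requires ruling out that the controller stores its history in the real-valued belief mean.

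### Related work

It is known that the usual posterior is not the appropriate information state for safety and reachability. Ding, Abate, and Tomlin [2] augment the state, and Lesser and Oishi [3] derive a sufficient statistic for the multiplicative objective. These are the closest earlier results. They identify what an optimal controller should remember, whereas we quantify the loss from remembering only the belief. We know of no earlier bounds that determine this loss. Feedback from the current belief remains in use for reach-avoid tasks; see, e.g., [4].

For additive costs, finite observation windows are nearly optimal under filter stability [5], and the loss from restarting a Kalman filter is analyzed in [6]. Bozkurt et al. [7] bound the loss of certainty-equivalent policies under smoothness assumptions. Sattar et al. [8] show that separation is suboptimal with bilinear observations. In our setting the observations are linear and the filter is exact, so the loss is due to the objective. Gracia and Lahijanian [9] study when refining an uncertain MDP abstraction recovers the optimal value. The loss we study remains even if the abstraction has no error. Markov policies are also known to be suboptimal for other trajectory-dependent objectives [10].

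Several of our tools are borrowed. Matching marginals with a Markov policy is due to Derman and Strauch [11]. Applying Jensen's inequality to logarithms of path weights is familiar from counting walks in graphs [12]. Encoding incidences with translates of a convex body built on a paraboloid is a known geometric device; see [13]. The possibility of signaling through the state goes back to Witsenhausen [14].

### Paper outline

Sect. II states the problem, and Sect. III proves the guarantee. We construct the extremal process in Sect. IV and realize it as a linear system in Sect. V. Sect. VI combines the bounds.

## II. Foundations and outline

We write $[m]=\{1,\dots,m\}$ and $\mathbb E[X;R]=\mathbb E[X\mathbf 1_R]$. Distances are taken in the maximum norm. Boxes are closed and axis-parallel, and all controllers are Borel measurable.

### A. LTI systems

A linear time-invariant (LTI) system $\mathcal S$ is given by

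$$
x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_{k+1}=Cx_{k+1}+v_{k+1},
$$

with inputs $u_k$ in a nonempty compact convex set $\mathcal U$. The variables $x_0\sim\mathcal N(\mu_0,\Sigma_0)$, $w_k\sim\mathcal N(0,\Sigma_w)$, and $v_k\sim\mathcal N(0,\Sigma_v)$ are independent. Throughout, $\Sigma_w$ and $\Sigma_v$ are positive definite.

*1) Belief.* The Kalman filter computes

$$
\begin{aligned}
\hat\mu_k&=A\mu_{k-1}+Bu_{k-1}, & \mu_k&=\hat\mu_k+K_k(y_k-C\hat\mu_k),\\
\Sigma_k^{-1}&=(A\Sigma_{k-1}A^\top+\Sigma_w)^{-1}+C^\top\Sigma_v^{-1}C, & K_k&=\Sigma_kC^\top\Sigma_v^{-1}.
\end{aligned}
\tag{2}
$$

We use two standard facts, which hold whenever each $u_k$ is a function of $y_{1:k}$. First, the law of $x_k$ given $y_{1:k}$ is $\mathcal N(\mu_k,\Sigma_k)$. Second, the errors $x_k-\mu_k$ and the corrections $\mu_k-\hat\mu_k$ are centered Gaussian variables that do not depend on the controller. Since $\Sigma_k$ is deterministic, we identify the belief with its mean.

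*2) Controllers.*

**Definition 1.** An *output-feedback controller* has the form $u_k=\phi_k(y_{1:k})\in\mathcal U$. It is a *$d$-belief controller* if $u_k$ depends only on $k$ and on $\mu_{\max(0,k-d+1)},\dots,\mu_k$. A $d$-belief controller *with $b$ bits of advice* may also read a symbol $z_k\in[2^b]$, which is an arbitrary function of $y_{1:k}$.

The controllers of [1] are the $1$-belief controllers. Advice covers, in particular, any additional memory with $2^b$ states.

*3) Reach-avoid properties.* A sequence of *outcomes* from $\{\text{goal},\text{critical},\text{neutral}\}$ *wins* if it has a non-neutral entry and the first such entry is goal.

**Definition 2.** A *reach-avoid property* $\varphi$ consists of disjoint compact sets $\mathcal X_G,\mathcal X_C$ and a horizon $N\geq1$. States in $\mathcal X_G$ have outcome goal, states in $\mathcal X_C$ have outcome critical, and all other states are neutral. We write $\Pr(\mathcal S(\phi)\models\varphi)$ for the probability that the outcomes of $x_0,\dots,x_N$ win under controller $\phi$.

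### B. Formal problem statement

**Problem 1.** Determine

$$
\mathcal V(N,d,\ell)=\inf_{\mathcal S,\varphi}\ \sup_{\phi}\ \Pr(\mathcal S(\phi)\models\varphi).
$$

The supremum is over $d$-belief controllers. The infimum is over systems of any dimension and properties of horizon $N$ for which some output-feedback controller achieves probability at least $1-e^{-\ell}$.

## III. A guarantee for every system

### A. Restarted controllers

**Definition 3.** An *outcome process* of length $n$ is a random sequence $Z_0,(O_1,Z_1),\dots,(O_n,Z_n)$, where the $Z_j$ are vectors and the $O_j$ are outcomes. Its *Markov version* has the same initial law and draws each pair $(O_j,Z_j)$ from its conditional law given $Z_{j-1}$ alone. A process wins if its outcome sequence wins.

By induction, each $Z_j$ has the same law in both processes.

Fix an output-feedback controller $\gamma$. Let $n=\lceil N/d\rceil$ and $k_j=\min(jd,N)$. Set $Z_j=(x_{k_j},\mu_{k_j})$. Let $O_j$ be the first non-neutral outcome among $x_{k_{j-1}},\dots,x_{k_j}$, or neutral if there is none. This process wins exactly when $\varphi$ is satisfied.

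**Lemma 1.** *Some $d$-belief controller satisfies $\varphi$ with at least the probability that the Markov version of this process wins.*

*Proof.* We first use randomization. At time $s=k_{j-1}$, draw a history $y'_{1:s}$ from the conditional law, under $\gamma$, of $y_{1:s}$ given that $\mu_s$ equals the current mean. For $s\le k<k_j$, apply the input $\gamma_k(y'_{1:s},y_{s+1:k})$.

Under $\gamma$, the variables $x_s$ and $y_{1:s}$ are conditionally independent given $\mu_s$. Hence we have drawn $y'_{1:s}$ from the law of $y_{1:s}$ given $Z_{j-1}$. Under both controllers, $(O_j,Z_j)$ is the same function of $Z_{j-1}$, the history in use, and fresh noise. The new closed loop therefore generates the Markov version.

Next, we remove the need to read $y_{s+1:k}$. Let $\Pi$ be the projection onto the range of $C$ that is orthogonal for the inner product defined by $\Sigma_v^{-1}$. By (2), $K_k(I-\Pi)=0$, and $K_k$ is injective on the range of $C$. Thus $\Pi y_k$ can be computed from $\mu_k$, $\mu_{k-1}$, and $u_{k-1}$. The remainder $(I-\Pi)y_k=(I-\Pi)v_k$ is independent of $\Pi v_k$ and does not enter the filter. The controller can replace it by an independent copy without changing the law of the closed loop.

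Draw all random seeds in advance. By induction on $k$, for $s\le k<k_j$ the input $u_k$ is a function of the seeds and of $\mu_s,\dots,\mu_k$. These are at most $d$ means. By Fubini's theorem, some fixed value of the seeds performs at least as well as the average. ∎

### B. The loss of the Markov version

**Lemma 2.** *Let $\ell>0$. If an outcome process of length $n$ wins with probability at least $1-e^{-\ell}$, then its Markov version wins with probability*

$$
\tilde p\ \ge\ \ell\exp\Big(-\frac\ell2-\frac{n-1}{2\ell}\Big).
$$

*Proof.* All expectations refer to the original process. Define

$$
\alpha_1=1,\qquad \alpha_{j+1}=\mathbb E[\alpha_j\mathbf 1\{O_j=\text{neutral}\}\mid Z_j].
$$

By induction, $\alpha_j$ is the function of $Z_{j-1}$ that gives the conditional probability, in the Markov version, that the first $j-1$ outcomes are neutral. Consequently,

$$
\tilde p=\sum_{j=1}^n\mathbb E[\alpha_j;\,O_j=\text{goal}].
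\tag{3}
$$

Adjoining an independent uniform variable if needed, choose a subevent of the winning event with probability exactly $1-e^{-\ell}$. Split it into $S_1,\dots,S_n$ according to the index of the first goal outcome. Let $R_j=S_j\cup\dots\cup S_n$ and $g_j=1-\mathbb P(R_j)$, so that $e^{-\ell}=g_1\le\dots\le g_{n+1}=1$. Let $c_j$ be the average of $1/s$ over $s\in[g_j,g_{j+1}]$, with $c_j=1$ if this interval is a point.

*Weights.* We define bounded nonnegative weights $W_j$, supported on $R_j$, backwards in time. Let $\mathbb E'_j$ denote conditional expectation given $Z_j$ under the measure $\mathbb P(\cdot\mid R_{j+1})$. Set

$$
W_n=c_n\mathbf 1_{S_n},\qquad W_j=c_j\mathbf 1_{S_j}+\mathbf 1_{R_{j+1}}\mathbb E'_j[W_{j+1}],
$$

omitting the last term if $R_{j+1}$ is null. Jensen's inequality and backward induction give, for every convex $\chi\colon(0,\infty)\to\mathbb R$,

$$
\mathbb E[\chi(W_j);R_j]\le\int_{g_j}^1\chi(1/s)\,ds.
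\tag{4}
$$

*One step.* Let $X_j=-\ln\alpha_j\in[0,\infty]$. We claim that, for $j<n$,

$$
\mathbb E[W_{j+1}X_{j+1}]\le\tfrac12+\mathbb E[W_jX_j;R_{j+1}].
\tag{5}
$$

Write $R=R_{j+1}$ and $g=g_{j+1}$. We may assume that $R$ is not null. The variable $\theta=\mathbb P(R\mid Z_j)$ is almost surely positive on $R$. Since $O_j$ is neutral on $R$, we have $\alpha_{j+1}\ge\theta\,\mathbb E'_j[\alpha_j]$ on $R$. By Jensen's inequality,

$$
X_{j+1}\le\ln(1/\theta)+\mathbb E'_j[X_j]\qquad\text{on }R.
$$

Multiply by $W_{j+1}$ and integrate over $R$. Because $\mathbb E'_j$ is self-adjoint, the last term contributes $\mathbb E[W_jX_j;R]$.

For the other term, put $r=1/\theta-1\ge0$. Then $\mathbb E[r;R]=\mathbb E[1-\theta;\theta>0]\le g$. Consider the nonnegative convex function

$$
\chi(W)=\sup_{r'\ge0}\Big\{W\ln(1+r')-\frac{r'}{eg}\Big\}.
$$

It satisfies $\chi(1/s)=\frac1s\ln\frac{eg}s-\frac1s+\frac1{eg}$ for $s\le eg$, and $\chi(1/s)=0$ otherwise. By (4),

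$$
\mathbb E[W_{j+1}\ln(1+r);R]\le\frac{\mathbb E[r;R]}{eg}+\int_g^{eg}\chi(1/s)\,ds\le\frac1e+\Big(\frac12-\frac1e\Big).
$$

This proves (5).

*Summation.* Since $X_1=0$, all terms in (5) are finite by induction. Summing over $j$ gives

$$
\sum_{j=1}^nc_j\,\mathbb E[X_j;S_j]\le\frac{n-1}2.
$$

Moreover, $\sum_jc_j\mathbb P(S_j)=\ell$. By convexity,

$$
\sum_j\mathbb P(S_j)\,c_j\ln c_j\le\int_{e^{-\ell}}^1\frac1s\ln\frac1s\,ds=\frac{\ell^2}2.
$$

Let $\mathbb Q$ be the probability measure with density $c_j/\ell$ on $S_j$, and let $Y=X_j+\ln c_j$ on $S_j$. The last two estimates give $\mathbb E_{\mathbb Q}Y\le\frac{n-1}{2\ell}+\frac\ell2$. By (3),

$$
\tilde p\ge\sum_j\mathbb E[\alpha_j;S_j]=\ell\,\mathbb E_{\mathbb Q}e^{-Y}\ge\ell\, e^{-\mathbb E_{\mathbb Q}Y}.\qquad∎
$$

**Theorem 1.** *Let $\ell\ge1$ and $n=\lceil N/d\rceil$. If an output-feedback controller satisfies $\varphi$ with probability at least $1-e^{-\ell}$, then some $d$-belief controller satisfies $\varphi$ with probability at least $e^{-\Lambda(n,\ell)}$.*

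*Proof.* Apply Lemma 2 with $\min(\ell,\sqrt n)\ge1$ in place of $\ell$, and then apply Lemma 1. ∎

The theorem needs no stability, controllability, or observability assumption, and the bound is independent of the dimension.

## IV. An extremal process

We now look for processes whose Markov versions lose nearly as much as Lemma 2 allows.

**Definition 4.** A *plan* of length $n$ is a finite set $\Omega$ with the uniform measure, together with partitions $\mathcal P_1,\dots,\mathcal P_n$ whose blocks are marked with outcomes. A sequence $\omega_1,\dots,\omega_n$ in $\Omega$ receives at step $j$ the outcome of the $\mathcal P_j$-block that contains $\omega_j$.

- The *frozen value* $p$ is the winning probability when $\omega_1$ is uniform and $\omega_j=\omega_1$ for all $j$.
- The *resampled value* $\tilde p$ is the winning probability when $\omega_1$ is uniform and each $\omega_{j+1}$ is drawn uniformly from the $\mathcal P_j$-block of $\omega_j$.

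**Example 1.** Let $\Omega=\{0,1\}$ and $n=3$. At step 1, the block $\{0\}$ is goal and $\{1\}$ is neutral. Step 2 has a single neutral block. At step 3, the block $\{1\}$ is goal and $\{0\}$ is critical. Then $p=1$ and $\tilde p=3/4$.

**Lemma 3.** *There is an absolute constant $c_1$ such that, for all sufficiently large $n$ and all $\ell\ge1$, some plan of length $n$ has*

$$
p>1-e^{-\ell},\qquad \tilde p\le\exp\big(-(1-c_1n^{-1/6}\ln n)\,\Lambda(n,\ell+1)\big).
$$

*Proof.* We use integers $J\ge L\ge1$ and a real number $M\ge J$, which are chosen at the end. Let $q=1+1/(L+1)$, so that $q^L\le e$. Split $\Omega$ into *classes* $E_0,\dots,E_J$ with

$$
\mathbb P(E_0\cup\dots\cup E_c)=q^{c-J}\qquad(0\le c\le J).
$$

Write $E_{<j}=E_0\cup\dots\cup E_{j-1}$. All masses below are rational, so a finite $\Omega$ suffices.

*Phases.* The plan has phases $j=0,\dots,J$. Phase $j$ consists of $t_j$ mixing steps followed by one closing step, where

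$$
t_0=0,\qquad t_j=\Big\lceil\frac{2(M-J+j+L)}{L(L+1)}\Big\rceil\quad(j\ge1).
$$

In the closing step, all blocks are singletons. Points of $E_{<j}$ are critical. Points of $E_j$ are goal if $j\ge L$ and critical otherwise. All remaining points are neutral.

In phase $j\ge1$, the classes $E_{j+i}$ with $0\le i<L$ and $j+i\le J$ are *active*. For an active class $E=E_{j+i}$, put $\theta_i=q^{-(L-i)}$. Split $E$ into equal parts $E^1,\dots,E^L$. Reserve for it $L+1$ *buckets* $D^0,\dots,D^L\subset E_{<j}$, each of mass $(1/\theta_i-1)\mathbb P(E)/L$.

All buckets of the phase can be chosen disjoint. Indeed, $\mathbb P(E_{j+i})=q^i(q-1)\mathbb P(E_{<j})$, so the fraction of $E_{<j}$ that they need is at most

$$
\frac{L+1}L\sum_{i=0}^{L-1}(q^L-q^i)(q-1)=\frac{L+1}L\Big(1-\frac{q^L}{L+1}\Big)\le1.
$$

At mixing step $s$, each active class contributes the neutral blocks $E^a\cup D^{a-s}$ for $a\in[L]$, and the critical block $D^{-s}$. Bucket indices are taken modulo $L+1$. All other points are neutral singletons. Thus each bucket passes the parts $E^1,\dots,E^L$ in order and then becomes critical.

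*Frozen value.* Every point of $E_c$ with $c\ge L$ is neutral until the closing step of phase $c$, where it wins. Hence $p\ge1-q^{L-1-J}$.

*Resampled value.* Suppose the resampled sequence starts phase $j$ in the active class $E_{j+i}$. From a neutral block with index $a$, it draws a point of $E^a$ with probability $\theta_i$, and a point of the bucket otherwise. After a bucket draw, its next block has index $a+1$ or is critical. At the closing step, every bucket is critical.

To avoid a critical outcome in this phase, the sequence must therefore make fewer than $L$ bucket draws and end in its own class. Since $1/\theta_i\le e$, this has probability at most

$$
\sum_{a<L}\binom{t_j}{a}\theta_i^{\,t_j-a}\le(et_j)^L\,\theta_i^{\,t_j}.
\tag{6}
$$

It follows that a sequence starting in $E_c$ can win only if $c\ge L$, and only at the end of phase $c$. Its class is active in the phases $c-i$ for $0\le i<L$, and

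$$
\sum_{i=0}^{L-1}(L-i)\,t_{c-i}\ge M-J+c.
$$

If the plan has at most $n$ steps, multiplying the bounds (6) gives

$$
\tilde p\le\sum_{c=L}^Jq^{c-J}(en)^{L^2}q^{-(M-J+c)}\le(en)^{L^2+1}q^{-M}.
\tag{7}
$$

The number of steps is

$$
1+\sum_{j=1}^J(t_j+1)\le1+2J+\frac{J(2M-J)+J(2L+1)}{L(L+1)}\le\frac{J(2M-J)}{L^2}+5J.
\tag{8}
$$

*Parameters.* Choose

$$
L=\lceil n^{1/6}\rceil,\quad n'=\Big(1-\frac5L\Big)n,\quad t=\min(\ell+1,\sqrt{n'}),\quad J=\Big\lfloor\frac t{\ln q}\Big\rfloor,\quad M=\frac{\Lambda(n',\ell+1)}{\ln q}.
$$

We have $1/(L+2)\le\ln q\le1/(L+1)$ and $M\ln q=t/2+n'/(2t)\ge t$. For large $n$, it follows that $M\ge t/\ln q\geq J\ge L$.

The expression $J(2M-J)$ is increasing in $J\le M$. Replacing $J$ by $t/\ln q$ bounds it by $n'/(\ln q)^2$. Thus, for large $n$, (8) is at most

$$
n'(1+2/L)^2+5(L+2)\sqrt n\le n-n/L+5(L+2)\sqrt n\le n.
$$

We pad the plan to length $n$ with neutral steps.

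We also have $\mathbb P(E_{<L})=q^{L-1-J}<e^{1-t}$. If $t=\ell+1$, this gives $p>1-e^{-\ell}$. Otherwise $t=\sqrt{n'}=\Lambda(n',\ell+1)$, and we change the very first step by marking all points of $E_{<L}$ as goal. This makes $p=1$ and adds less than $e^{1-t}$ to $\tilde p$. In both cases, (7) yields

$$
\tilde p\le(en)^{L^2+2}e^{-\Lambda(n',\ell+1)}.
$$

The claim follows from $\Lambda(n',\ell+1)\ge(1-5/L)\Lambda(n,\ell+1)$ and $\Lambda(n,\ell+1)\ge\sqrt n$. ∎

## V. Realization as an LTI system

Lemma 3 shows that passing to a Markov version can be costly. It does not exclude a better way of designing belief controllers. We now construct a system on which no design helps.

Fix a plan of length $n\ge2$, integers $d\ge1$, $b\ge0$, and $N\ge nd+1$, and an accuracy $\epsilon\in(0,1)$.

### A. A graph that forgets

We first build a finite layered graph. Its parameters are an integer $m$ and list lengths $L_1=1$ and $L_2,\dots,L_n\ge2$.

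A *label* is a vector $\lambda\in\Omega^m$. Two labels are *$j$-equivalent* if, in every coordinate, they lie in the same block of $\mathcal P_j$. Let $\Gamma_j$ be the group of $m$-tuples of permutations of $\Omega$ that preserve every block of $\mathcal P_j$. It acts on labels coordinatewise. For $j\ge2$, a *seed* for round $j$ is a tuple

$$
F_j=(I_j,g_j^1,\dots,g_j^{L_j})\in[L_j]\times\Gamma_j^{L_j}.
$$

*1) Vertices.* A *configuration of round $j$* is a list of $L_j$ mutually $j$-equivalent labels, together with seeds $F_{j+1},\dots,F_n$. The graph has layers $2,\dots,N$. Round $j$ occupies the layers $(j-1)d+2,\dots,jd+1$, except that round $n$ continues to layer $N$. Each layer has one vertex for each configuration of its round. Thus the *start vertices*, in layer 2, are the tuples $(\lambda,F_2,\dots,F_n)$.

*2) Edges.* Within a round, each vertex leads to the same configuration in the next layer. In the last layer of round $j<n$, there is an edge for each *choice* $i_j\in[L_j]$. Let $\lambda_j$ be the list entry at position $i_j$. The next list has $\lambda_j$ at position $I_{j+1}$ and $g_{j+1}^i\lambda_j$ at every other position $i$. The seed $F_{j+1}$ is then discarded. For $2\le j<n$, we call the choice $i_j=I_j$ *faithful*, since it keeps the previous label.

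*3) Outcomes.* A vertex of round $j$ assigns to each *index* $\iota\in[m]$ the outcome of the $\mathcal P_j$-block containing coordinate $\iota$ of its labels. An index *wins along a path* if its sequence of outcomes wins.

**Lemma 4.** *For a uniformly random start vertex, the following hold.*

*(a) Except with probability $e^{-2m\epsilon^2}$, at least $(p-\epsilon)m$ indices win along the path of faithful choices.*

*(b) Let $2\le j<n$, and let $\psi$ map configurations of round $j$ to $[L_j]$. The probability that some sequence of choices leads to a configuration $s$ with $\psi(s)=I_j$ is at most $L_1\cdots L_{j-1}/L_j$.*

*(c) Except with probability $L_1\cdots L_n\,e^{-2m\epsilon^2}$, at most $(\tilde p+\epsilon)m$ indices win along each path that is generated without a faithful choice.*

*Proof.* We use Hoeffding's inequality [15]: an average of $m$ independent indicators exceeds its mean by more than $\epsilon$ with probability at most $e^{-2m\epsilon^2}$, and likewise for downward deviations.

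(a) Faithful choices keep the initial label. Its coordinates are independent and uniform, so the indices win independently with probability $p$.

(b) Fix $i_1,\dots,i_{j-1}$. The label $\lambda_{j-1}$ is the image of the uniform label $\lambda$ under a bijection determined by $F_2,\dots,F_{j-1}$. It is therefore uniform and independent of $F_j,\dots,F_n$. Given $I_j$ and the $j$-equivalence class of $\lambda_{j-1}$, the entries of the new list are independent and uniform in that class. Hence the configuration of round $j$ is independent of $I_j$, and $\psi$ returns $I_j$ with probability $1/L_j$. Take a union bound over the choices.

(c) Condition on $I_2,\dots,I_n$, and fix a full sequence of choices, none of them faithful. Then $\lambda_1=\lambda$ and $\lambda_j=g_j^{i_j}\lambda_{j-1}$ for $2\le j<n$. The $m$ coordinates of $(\lambda_1,\dots,\lambda_{n-1})$ are thus independent copies of the resampled sequence $(\omega_2,\dots,\omega_n)$. The outcomes of round $j\ge2$ are read from $\lambda_{j-1}$. Those of round 1 are read from $\lambda_1$, which is consistent because $\omega_1$ and $\omega_2$ share a $\mathcal P_1$-block.

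So the indices win independently with probability $\tilde p$. Apply Hoeffding's inequality and a union bound. A shorter path can be extended without faithful choices, and its winning indices remain winning. ∎

### B. The system and the property

The state is $x=(a,h)\in\mathbb R^3\times\mathbb R$. The part $a$ is measured accurately and encodes a vertex. The part $h$ is almost constant, is measured poorly, and encodes an index. We set

$$
A(a,h)=(A_0a,h),\qquad A_0(a^{(1)},a^{(2)},a^{(3)})=(a^{(2)},-a^{(1)},-a^{(3)}),\qquad B=C=I.
\tag{9}
$$

*1) Constants.* Choose $R\ge1$ such that any $8N+4$ centered Gaussian variables of variance at most 4 all lie in $(-R,R)$ with probability at least $1-\epsilon$. Put $\Xi=3(N+3)R$. Choose $L_2,\dots,L_n$ successively, and then $m$, such that

$$
2R\,(2\Xi)^{4d}\,2^b\,\frac{L_1\cdots L_{j-1}}{L_j}\le\frac\epsilon n,\qquad 2R\,L_1\cdots L_n\,e^{-2m\epsilon^2}\le\epsilon.
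\tag{10}
$$

This is possible because $R$ and $\Xi$ do not depend on the graph.

*2) Positions.* Number the vertices by distinct positive integers, giving the start vertices the numbers $1,\dots,T$. Let $t_*$ exceed all these numbers, and put $H=T^2+T$. For a vertex $t$ and a real number $r$, define

$$
\pi(t)=(t,0,t^2),\qquad \pi_0(r)=(t_*,0,t_*^2+r-H),\qquad \pi_1(r)=(0,0,H-r).
$$

The start vertex will be selected by a variable $r\sim\mathcal N(H/2,(H/2R)^2)$. The intervals $(t^2-t,t^2+t)$, for $t\in[T]$, partition $(0,H)$ up to finitely many points. Choose compact subintervals $\mathcal J_t$ of them whose union $\mathcal J$ satisfies $\mathbb P(r\in(0,H)\setminus\mathcal J)\le\epsilon$. Bounding the density of $r$ by its maximum gives

$$
\mathbb P(r\in\mathcal J_t)\le 2R/T.
\tag{11}
$$

Extend the graph by two neutral layers 0 and 1, with a separate path $t^0\to t^1\to t$ for each start vertex $t$. Give each vertex $\nu$ a compact *piece* $P_\nu\subset\mathbb R^3$:

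$$
P_{t^0}=\pi_0(\mathcal J_t),\qquad P_{t^1}=\pi_1(\mathcal J_t),\qquad P_t=\{\pi(t)\}\ \text{ for every numbered vertex }t.
$$

*3) Inputs.* Let $\mathcal U_0\subset\mathbb R^3$ be the convex hull of the following generators:

- the point $(0,t_*,t_*^2)$;
- the four points $(t,0,H\pm t)$ with $t\in\{1,T\}$;
- the points $(t',t,t'^2+t^2)$ for all edges $t\to t'$ between numbered vertices.

**Lemma 5.** *Let $a$ and $a'$ lie in pieces. Then $a'-A_0a\in\mathcal U_0$ if and only if $(a,a')$ is of one of the forms*

$$
(\pi_0(r),\pi_1(r)),\qquad(\pi_1(r),\pi(t))\ \text{with }r\in\mathcal J_t,\qquad(\pi(t),\pi(t'))\ \text{with }t\to t'.
$$

*Proof.* The difference is $u=(a'^{(1)},a^{(1)},a'^{(3)}+a^{(3)})$. Substitution shows that the listed pairs give points of $\mathcal U_0$. Conversely, let $u\in\mathcal U_0$.

If $a=\pi_0(r)$, then $u^{(2)}=t_*$. The only such point of $\mathcal U_0$ is the first generator, so $a'=\pi_1(r)$.

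If $a=\pi_1(r)$, then $u$ lies in the face $u^{(2)}=0$. This face is the trapezoid $1\le u^{(1)}\le T$, $|u^{(3)}-H|\le u^{(1)}$. Hence $a'=\pi(t)$ with $t\le T$ and $|t^2-r|\le t$. Since $r\in\mathcal J$, this means $r\in\mathcal J_t$.

If $a=\pi(t)$, then $u$ is not the first generator. Every other point of $\mathcal U_0$ has $0<u^{(1)}<t_*$, so $a'=\pi(t')$ for some $t'$. Thus $u$ lies on the paraboloid $u^{(3)}=(u^{(1)})^2+(u^{(2)})^2$. All generators lie on or above this paraboloid. By strict convexity, $u$ is itself a generator. As $0<u^{(2)}<t_*$, it belongs to an edge $t\to t'$. ∎

By compactness, there is a $\Delta\in(0,1)$ with two properties. Distinct pieces are more than $\Delta$ apart. Moreover, $P_{\nu'}-A_0P_\nu$ is more than $\Delta$ away from $\mathcal U_0$ unless $\nu\to\nu'$ is an edge.

*4) Noise.* For a small $\sigma>0$, set

$$
\begin{gathered}
\mathcal U=\mathcal U_0\times[-\sigma,\sigma],\qquad \Sigma_w=\sigma^2I,\qquad\Sigma_v=\operatorname{diag}(\sigma^2,\sigma^2,\sigma^2,\sigma^{-2}),\\
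\mu_0=(\pi_0(H/2),0),\qquad\Sigma_0=\operatorname{diag}(\sigma^2,\sigma^2,(H/2R)^2,1).
\end{gathered}
$$

We define $r$ by $x_0^{(3)}=t_*^2+r-H$. It has the law stated above and is independent of $h_0\sim\mathcal N(0,1)$.

*5) Regions.* Choose disjoint compact intervals $\mathcal H_1,\dots,\mathcal H_m$, each of standard normal measure $(1-\epsilon)/m$. Put $\rho=(N+3)R\sigma$. For each vertex $\nu$ and index $\iota$, define the box

$$
Y_{\nu,\iota}=\{a:\operatorname{dist}(a,P_\nu)\le\rho\}\times\mathcal H_\iota.
$$

It carries the outcome that $\nu$ assigns to $\iota$. Let $\mathcal X_G$ be the union of the goal boxes. Let $\mathcal X_C$ be a large closed cube with the open $\rho$-neighborhoods of all goal and neutral boxes removed. These two sets are disjoint finite unions of boxes.

We choose $\sigma$ after all other constants. We require that $2N\sigma\le\epsilon$, that $\sigma\le1/5$, and that $10\rho$ is smaller than $\Delta$ and than all gaps between the $\mathcal H_\iota$. The proof below imposes further smallness conditions and fixes the cube. None of these choices depends on the controller.

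### C. Correctness of the construction

**Theorem 2.** *Consider a plan of length $n\ge2$ with values $p$ and $\tilde p$. For all $d\ge1$, $b\ge0$, $N\ge nd+1$, and $\epsilon\in(0,1)$, the construction gives a system and a property of horizon $N$ such that:*

1. *some $(d+1)$-belief controller has satisfaction probability at least $p-9\epsilon$;*
2. *every $d$-belief controller with $b$ bits of advice has satisfaction probability at most $\tilde p+13\epsilon$.*

*Proof.* Superscripts $a$ and $h$ denote the first three coordinates and the last coordinate of a vector.

*The filter.* Since $A$ is a signed permutation matrix, all covariances and gains in (2) are diagonal. Let $1\le k\le N$. In the first three coordinates, the predicted variance is at least $\sigma^2$. The gain therefore lies in $[1/2,1]$, and the posterior variance is at most $\sigma^2$. In the last coordinate, the predicted variance tends to 1 as $\sigma\to0$, and the gain is $\sigma^2(1+o(1))$.

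For small $\sigma$, the coordinates of $K_kv_k$ are thus independent, with standard deviations at least $\sigma/2$. Also, $\mu_k^h-\hat\mu_k^h$ has variance at most $4\sigma^2$.

*A typical event.* Let $\mathcal E_0$ be the event that the following $8N+4$ variables lie in $(-R,R)$:

- the four standardized coordinates of $x_0-\mu_0$;
- for $1\le k\le N$, the coordinates of $w_{k-1}/\sigma$, of $(a_k-\mu_k^a)/\sigma$, and of $(\mu_k^h-\hat\mu_k^h)/\sigma$.

Then $\mathbb P(\mathcal E_0)\ge1-\epsilon$. On $\mathcal E_0$, under every controller, we have $r\in(0,H)$, $|h_k-h_0|\le2\rho$, and $|\mu_k^h|\le2\rho$. Trajectories on $\mathcal E_0$ are uniformly bounded, and we take the cube in $\mathcal X_C$ large enough to contain them.

Let $\mathcal E$ be the event that $\mathcal E_0$ holds, that $r\in\mathcal J$, and that $[h_0-2\rho,h_0+2\rho]\subset\mathcal H_\iota$ for some $\iota$. For small $\sigma$, we have $\mathbb P(\mathcal E)\ge1-4\epsilon$. For $r\in\mathcal J$, let $t(r)$ be the start vertex with $r\in\mathcal J_{t(r)}$.

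*Proof of claim 1.* The controller always sets $u_k^h=0$, and it starts with $u_0^a=(0,t_*,t_*^2)$. At time 1, it selects $\hat r\in\mathcal J$ with $\pi_1(\hat r)$ nearest to $\mu_1^a$. It then applies $u_1^a=\pi(t(\hat r))-A_0\pi_1(\hat r)$.

At later times, it decodes each mean to the vertex with the nearest piece and applies the generator of the next edge of the faithful path. If the decoded vertices do not determine such an edge, it applies an arbitrary admissible input. The choice of round $j\ge2$ is made at time $k=jd+1$. It requires $I_j$, which is part of the configuration at time $k-d$. So $d+1$ means suffice.

On $\mathcal E$, we have $\|a_1-\pi_1(r)\|<2R\sigma$ and $\|\mu_1^a-\pi_1(r)\|<3R\sigma$. It follows that $t(\hat r)=t(r)$ and $\|a_1-\pi_1(\hat r)\|<4R\sigma$. Since $A_0$ is an isometry, each further step adds less than $R\sigma$ to the error. By induction, $a_k$ is within $(k+3)R\sigma\le\rho$ of the intended piece, and every mean is decoded correctly.

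Hence, on $\mathcal E$, the property holds whenever $\iota$ wins along the faithful path from $t(r)$. By Lemma 4(a), (10), and (11), with probability at least $1-3\epsilon$ we have $r\in\mathcal J$ and at least $(p-\epsilon)m$ winning indices. Since $h_0$ is independent of $r$, it lies in a winning interval with probability at least $p-5\epsilon$. Subtracting $\mathbb P(\mathcal E^c)$ proves claim 1.

*Proof of claim 2.* Fix a $d$-belief controller with $b$ bits of advice. Let $\nu_0,\nu_1,\dots$ be the vertices whose pieces are within $2\rho$ of $a_0,a_1,\dots$. We stop this sequence at the first time at which there is no such vertex. Let $G\subseteq[m]$ be the set of indices that win along it. Note that $G$ is a function of $a_0,\dots,a_N$.

*(i) The system follows the graph.* Suppose that $\mathcal E$ holds. Then $\nu_0=t(r)^0$. Whenever $\nu_{k+1}$ is defined, the input $u_k^a=a_{k+1}-A_0a_k-w_k^a$ is within $5\rho<\Delta$ of $P_{\nu_{k+1}}-A_0P_{\nu_k}$. Thus $\nu_k\to\nu_{k+1}$ is an edge.

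If the sequence stops, the state at that time is critical. Before that time, a critical outcome for $\iota$ puts the state in $\mathcal X_C$, and only a goal outcome for $\iota$ can put it in $\mathcal X_G$. Therefore,

$$
\Pr(\mathcal S(\phi)\models\varphi)\le4\epsilon+\mathbb P\Big(h_0\in\bigcup_{\iota\in G}\mathcal H_\iota\Big).
\tag{12}
$$

*(ii) The index is almost independent of the path.* Consider a reference experiment in which the filter and the controller receive $y_k^h=v_k^h$ instead of $h_k+v_k^h$. We compare the laws of the tuple $(x_0,w,v^a,y^h)$, which determines the trajectory in the same way in both experiments.

By the chain rule, the relative entropy of the true law with respect to the reference law is

$$
\frac{\sigma^2}2\sum_{k=1}^N\mathbb E h_k^2\le\frac{N\sigma^2}{2}(1+2N\sigma)^2\le2N\sigma^2.
$$

By Pinsker's inequality, the total variation distance is at most $\sigma\sqrt N\le\epsilon$. In the reference experiment, $G$ is independent of $h_0$. Passing to that experiment and back gives

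$$
\mathbb P\Big(h_0\in\bigcup_{\iota\in G}\mathcal H_\iota\Big)\le\frac{\mathbb E|G|}m+2\epsilon.
\tag{13}
$$

*(iii) The mean stores little besides the vertex.* Let $\xi_k$ be the difference between $\mu_k$ and the nearest point of $\mathbb Z^4$, divided by $\sigma$. Given $x_0$, all process noise, and $v_1,\dots,v_{k-1}$, the mean $\mu_k$ is a constant plus $K_kv_k$.

The sum of the integer translates of a unimodal density is at most one plus its maximum. The coordinates of $\xi_k$ are therefore conditionally independent, with densities at most $\sigma+2/\sqrt{2\pi}\le1$. Let $\xi^{(j)}\in\mathbb R^{4d}$ collect the $\xi_k$ over the $d$ layers of round $j<n$. By successive conditioning,

$$
\text{the density of }\xi^{(j)}\text{ given }r\text{ is at most }1.
\tag{14}
$$

*(iv) Faithful choices are rare.* Fix $2\le j<n$ and $k=jd+1$. For $\zeta\in[-\Xi,\Xi]^{4d}$ and $z\in[2^b]$, define a map $\psi_{\zeta,z}$ on the configurations of round $j$ as follows.

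A configuration determines a vertex $t_{k'}$ in each of the layers $k'=k-d+1,\dots,k$. Give the controller the means $(\pi(t_{k'}),0)+\sigma\zeta_{k'}$ and the advice $z$, and compute the resulting prediction $\hat\mu_{k+1}$. Return the least choice whose successor has its piece within $3\rho$ of $\hat\mu_{k+1}^a$. If there is none, return 1.

Suppose that $\mathcal E$ holds and that $\nu_{k+1}$ is defined. Each mean in the window is then within $3\rho=\Xi\sigma<1/2$ of the integer point $(\pi(\nu_{k'}),0)$. Thus the actual means have the form above, with $\zeta=\xi^{(j)}$. Moreover, $\|a_{k+1}-\hat\mu_{k+1}^a\|<2R\sigma\le\rho$. Hence $\nu_{k+1}$ is the only vertex whose piece is within $3\rho$ of $\hat\mu_{k+1}^a$. So the actual edge is generated by the choice that $\psi_{\xi^{(j)},z_k}$ returns.

Let $\mathcal B_j(\zeta)$ be the set of start vertices for which the event in Lemma 4(b) occurs for at least one of the $2^b$ maps $\psi_{\zeta,z}$. By (14), (11), Lemma 4(b), and (10),

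$$
\begin{aligned}
&\mathbb P\big(r\in\mathcal J,\ \|\xi^{(j)}\|\le\Xi,\ t(r)\in\mathcal B_j(\xi^{(j)})\big)\\
&\qquad\le\int_{[-\Xi,\Xi]^{4d}}\mathbb P\big(r\in\mathcal J,\ t(r)\in\mathcal B_j(\zeta)\big)\,d\zeta\le\frac\epsilon n.
\end{aligned}
$$

Sum over $j$. With probability at least $1-5\epsilon$, the event $\mathcal E$ holds and the path is generated without a faithful choice. By Lemma 4(c), (10), and (11), we obtain $|G|\le(\tilde p+\epsilon)m$ with probability at least $1-6\epsilon$. Thus $\mathbb E|G|/m\le\tilde p+7\epsilon$. Together with (12) and (13), this proves claim 2. ∎

By conditioning on the random seed, claim 2 also holds for randomized controllers.

## VI. The worst-case satisfaction probability

We can now give the upper bound for Problem 1.

**Theorem 3.** *There are absolute constants $c$ and $n_0$ with the following property. Let $n=\lceil N/d\rceil\ge n_0$, let $\ell\ge1$, and let $b\ge0$. Then there is a four-dimensional system with the matrices (9), positive definite diagonal covariances, and a polytopic input set, and there is a property of horizon $N$ whose regions are finite unions of boxes, such that:*

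1. *some $(d+1)$-belief controller has satisfaction probability at least $1-e^{-\ell}$;*
2. *every $d$-belief controller with $b$ bits of advice has satisfaction probability at most*

$$
\exp\big(-(1-c\,n^{-1/6}\ln n)\,\Lambda(n,\ell+1)\big).
$$

*Consequently,*

$$
(1-c\,n^{-1/6}\ln n)\,\Lambda(n,\ell+1)\ \le\ -\ln\mathcal V(N,d,\ell)\ \le\ \Lambda(n,\ell).
\tag{15}
$$

*Proof.* Take the plan of length $n-1$ from Lemma 3. Since $N\ge(n-1)d+1$, Theorem 2 applies. Choose $\epsilon$ so small that $p-9\epsilon\ge1-e^{-\ell}$ and that $13\epsilon$ is below the bound on $\tilde p$ in Lemma 3. Claim 1 follows, and the probability in claim 2 is at most twice that bound.

We have $\Lambda(n-1,\ell+1)\ge(1-1/n)\Lambda(n,\ell+1)$ and $\Lambda(n,\ell+1)\ge\sqrt n$. The factor two and the shift in $n$ can therefore be absorbed in $c$. Claims 1 and 2 give the left inequality in (15), and Theorem 1 gives the right one. ∎

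From (1), we have $\Lambda(n,\ell+1)\ge\frac{\ell}{\ell+1}\Lambda(n,\ell)$. Hence

$$
-\ln\mathcal V(N,d,\ell)=(1+o(1))\,\Lambda(n,\ell)
$$

whenever $n$ and $\ell$ both tend to infinity, at any relative speed. For $\ell\ge\sqrt n$, (15) gives the sharper form

$$
\mathcal V(N,d,\ell)=\exp\big(-\sqrt n+O(n^{1/3}\ln n)\big).
$$

### Consequences for filter-based synthesis

*Short horizons.* Apply Theorem 2 to Example 1 with $d=1$. This gives an instance of horizon $N=4$ on which output feedback achieves $0.999$, while no controller of the form used in [1] achieves $0.751$. A threshold of $0.9$ is then feasible for the system, but no choice of partition, confidence level, or interval width can certify it.

*Fixed reliability.* Suppose only that output feedback achieves $0.999$, so that $\ell=\ln1000$. For $d=1$ and large $N$, (15) places the worst case between $e^{-0.073N}$ and $e^{-0.063N}$. For comparison, incurring the whole failure probability anew at every step would give $0.999^N\approx e^{-0.001N}$.

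*Longer windows.* A guarantee bounded away from zero over all instances requires $N/d$ to stay bounded, however reliable the output-feedback controller is. By Theorem 1, a bounded ratio also suffices when $\ell\ge1$.

## VII. Conclusion

We have determined the leading exponent of the worst-case satisfaction probability of belief feedback, in the regime where both $N/d$ and $\ell$ are large. For properties that output feedback satisfies with probability at least $1-e^{-\sqrt N}$, feedback from the current Kalman belief guarantees $e^{-(1+o(1))\sqrt N}$ and no more. A synthesis method that is complete relative to output feedback must therefore enlarge the controller class of [1].

Two limitations remain. For fixed $\ell$ and $n\to\infty$, we locate the decay rate only between $1/(2\ell+2)$ and $1/(2\ell)$. In addition, the hard instances depend on $N$, $d$, $\ell$, and $b$. Their graphs are at least doubly exponential in $n$, and their noise is badly conditioned. They do not show that the loss is large on the benchmarks of [1], and we do not know whether instances of polynomial size can attain the same exponent.
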